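# The Number of Stages in Plug-in Bandwidth Selection on the Circle and the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the direct plug-in (DPI) selector depends on its number $\ell$ of pilot stages, for the von Mises kernel on the circle and the normal kernel on the line. For every fixed sample, the bandwidth tends to zero like $\exp\{-(\log\ell)^2/4\}$. For an infinitely smooth density, the selector keeps the rate $n^{-5/14}$ up to $\log\ell\approx\{(26/49)\log n\}^{1/2}$ and is consistent up to $\log\ell\approx\{(4/5)\log n\}^{1/2}$. Both constants are sharp. If the squared Fourier transform of the density decays like $|k|^{-a}$ with $1<a<5$, as it does for jumps and kinks, the selector is asymptotically optimal if and only if $\ell\sim\lambda_a(\log n)^{2/a}$, where $\lambda_a$ depends only on $a$. Choosing $\ell\le(\log n)^2$ by cross-validation therefore gives one selector that is optimal for these rough densities and keeps the rate $n^{-5/14}$ for smooth ones.

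## 1 Introduction

The accuracy of a kernel density estimator depends mainly on its smoothing parameter. The two standard selectors are least squares cross-validation (LSCV) and the DPI rule of [Sheather and Jones (1991)]. For circular data, [Tsuruta and Sagae (2017)] obtained the relative rates $n^{-1/10}$ for LSCV and $n^{-5/14}$ for DPI, and concluded in favor of DPI.

Their DPI theorem uses an ideal pilot parameter, which depends on $\int (f''')^2$. Estimating that functional needs a pilot that depends on $\int (f^{(4)})^2$, and so on. In practice the regress is stopped after $\ell$ stages by a reference density. The choice of $\ell$ is an old problem; see [Park and Marron (1992)] and [Wand and Jones (1995), Section 3.6]. The convention is $\ell=2$, which [Ameijeiras-Alonso (2022)] also adopts on the circle.

[Tenreiro (2003)] studied multistage functional estimators with $\ell$ fixed. [Chacón and Tenreiro (2013)] proposed choosing $\ell$ from a fixed range by cross-validation. [Botev et al. (2010)] closed a fixed number of stages by a fixed-point equation. For non-smooth densities, LSCV remains optimal ([Stone (1984)], [van Es (1992)]), whereas the usual plug-in rules adapt only partly ([van Es and Hoogstrate (1997)]). Oversmoothing is also a main objection to plug-in rules in [Loader (1999)]. To our knowledge, no theory allows $\ell$ to grow, on either the circle or the line.

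This paper gives such a theory. Theorem 1 shows that the infinite regress diverges for every sample. Theorems 2 and 3 locate the numbers of stages at which the rate and the consistency are lost. Theorem 4 finds the optimal number of stages for rough densities. Theorem 5 shows that the rule of Chacón and Tenreiro, with a growing range, removes the oversmoothing for these densities without changing the limit law for smooth ones. The proofs treat the stages as a monotone random recursion.

## 2 Properties of kernel density estimation

Let $\Theta_1,\dots,\Theta_n$ be a random sample from $f$, and let $\hat f_\kappa(\theta)=n^{-1}\sum_iK_\kappa(\theta-\Theta_i)$. The parameter $\kappa$ corresponds to the bandwidth $h=\kappa^{-1/2}$. We treat two settings together, with $\alpha_\kappa$ the Fourier transform of $K_\kappa$.

* **Circle.** $K_\kappa(\theta)=e^{\kappa\cos\theta}/\{2\pi I_0(\kappa)\}$, $\alpha_\kappa(k)=I_k(\kappa)/I_0(\kappa)$, and $\nu$ is counting measure on $\mathbb Z$.
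* **Line.** $K_\kappa$ is the $N(0,1/\kappa)$ density, $\alpha_\kappa(k)=e^{-k^2/(2\kappa)}$, and $\nu$ is Lebesgue measure.

Throughout, $f$ is square-integrable and, on the circle, not uniform. We set $L=\log n$, $\varphi(k)=\mathrm Ee^{ik\Theta_1}$, $\hat\varphi(k)=n^{-1}\sum_re^{ik\Theta_r}$, and
$$R_j=\int (f^{(j)})^2=\frac1{2\pi}\int k^{2j}|\varphi|^2d\nu .$$
We write $f\in H^s$ if $\int|k|^{2s}|\varphi|^2d\nu<\infty$. The positive constants $c,C$ may depend on $f$ and on quantities declared fixed. "With high probability" (w.h.p.) means with probability tending to one.

**Definition 1.** The density $f$ has *index* $a\in(1,\infty)$ if there is $b>0$ such that, for every $\varepsilon>0$ and all bounded intervals $I\subset[0,\infty)$,
$$\Big|\int_Ik^a|\varphi(k)|^2d\nu-b|I|\Big|\le\varepsilon|I|+C_\varepsilon. \tag{2.1}$$
It has index $\infty$ if it belongs to every $H^s$.

Condition (2.1) holds if $\varphi(k)=k^{-a/2}\{\sum_rz_re^{ik\theta_r}+o(1)\}$ as $k\to\infty$, with finitely many distinct $\theta_r$ and $z_r\ne0$. Thus piecewise smooth densities with jumps have index 2, and those with kinks have index 4. The gamma and wrapped gamma densities with shape $a/2$ have index $a$. Index $a$ implies $f\in H^s$ for $s<(a-1)/2$.

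The mean integrated squared error is $\mathrm{MISE}(\kappa)=B(\kappa)+V(\kappa)$, where
$$B(\kappa)=\frac1{2\pi}\int(1-\alpha_\kappa)^2|\varphi|^2d\nu,\qquad V(\kappa)=\frac1{2\pi n}\int\alpha_\kappa^2(1-|\varphi|^2)d\nu .$$
By Lemma A.1, $B$ decreases and $V$ increases. With $\beta_a=\pi^{-1}\int_0^\infty(1-e^{-x^2/2})^2x^{-a}dx$, define
$$\kappa_*=\begin{cases}(2\sqrt\pi R_2n)^{2/5}&\text{if }f\in H^2,\\ \{2\sqrt\pi(a-1)\beta_abn\}^{2/a}&\text{if $f$ has index }a<5.\end{cases}\tag{2.2}$$

**Lemma 1.** In both cases, $\mathrm{MISE}(\kappa_n)/\inf_\kappa\mathrm{MISE}(\kappa)\to1$ if and only if $\kappa_n/\kappa_*\to1$.

The proof is in Appendix A. We call $\hat\kappa$ *asymptotically optimal* if $\hat\kappa/\kappa_*\xrightarrow{p}1$.

## 3 Bandwidth selectors

### 3.1 Least squares cross-validation

In Fourier form, the criterion (3.2) of [Tsuruta and Sagae (2017)] is
$$\mathrm{CV}(\kappa)=\frac1{2\pi}\int\{(\alpha_\kappa^2-2\alpha_\kappa)|\hat\varphi|^2+2\alpha_\kappa/n\}\,d\nu .$$
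We need a version of the theorem of [Stone (1984)]. Since $f$ may be unbounded, we prove it in Appendix C.

**Lemma 2.** If $\kappa_n\to\infty$, then
$$\sup_{\kappa,\kappa'\ge\kappa_n}\frac{|\mathrm{CV}(\kappa)-\mathrm{CV}(\kappa')-\mathrm{MISE}(\kappa)+\mathrm{MISE}(\kappa')|}{\mathrm{MISE}(\kappa)+\mathrm{MISE}(\kappa')}\xrightarrow{p}0 .$$

### 3.2 Multistage direct plug-in rule

The kernel estimator of $R_j$ with pilot parameter $g$ is
$$\hat R_j(g)=\frac{(-1)^j}{n^2}\sum_{i,i'}K_g^{(2j)}(\Theta_i-\Theta_{i'})=\frac1{2\pi}\int k^{2j}\alpha_g|\hat\varphi|^2d\nu .$$
Its leading bias is $D_j(g)-R_{j+1}/(2g)$, which vanishes at $g=G_j(R_{j+1})$, where
$$D_j(g)=\frac{(2j-1)!!\,g^{j+1/2}}{\sqrt{2\pi}\,n},\qquad G_j(x)=\Big\{\frac{\sqrt{\pi/2}\,nx}{(2j-1)!!}\Big\}^{d_j},\qquad d_j=\frac2{2j+3}.$$
Let $\rho_j$ be the value of $R_j$ for a fitted reference density.

**Algorithm 1** (the $\ell$-stage DPI rule). Put $m=\ell+1$.

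* Step 1. Set $g_m=G_m(\rho_{m+1})$.
* Step 2. For $j=m-1,\dots,1$, set $g_j=G_j(\hat R_{j+1}(g_{j+1}))$.
* Step 3. Return $\hat\kappa_\ell=\{2\sqrt\pi\,n\hat R_2(g_2)\}^{2/5}=2^{3/5}g_1$.

We assume that, w.h.p. and for a fixed $C_0$,
$$(j/C_0)^j\le\rho_j\le(C_0j)^{2j}\quad\text{for all }j\ge3. \tag{R}$$
The normal reference $\rho_j=(2j)!/\{(2\hat\sigma)^{2j+1}j!\sqrt\pi\}$ satisfies (R) if $\hat\sigma$ has a positive finite limit. So does the von Mises reference if its fitted concentration $\hat\tau$ has such a limit (Appendix A). Replacing the maximum likelihood estimate by $\max(\hat\tau,1)$ ensures this for every $f$.

Since $(2m/e)^m\le(2m-1)!!\le(2m)^m$, condition (R) gives a constant $g_0>0$ such that
$$g_0\,n^{d_m}\le g_m\le Cm\,n^{d_m}. \tag{3.1}$$

Put $A_j(g)=\hat R_j(g)/D_j(g)$. Step 2 then reads
$$g_j=\Phi_j(g_{j+1}),\qquad\Phi_j(g)=g\,\{(j+\tfrac12)A_{j+1}(g)\}^{d_j}. \tag{3.2}$$
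The map $\Phi_j=G_j\circ\hat R_{j+1}$ is nondecreasing, because $\alpha_g$ is. Call $(\gamma_j)$ a *lower sequence* if $\gamma_j\le\Phi_j(\gamma_{j+1})$. If $\gamma_J\le g_J$, then $\gamma_j\le g_j$ at all later stages $j\le J$. *Upper sequences* are defined symmetrically. We often use that, for fixed $x>0$ and $J$,
$$\sum_{j=J}^{m-1}d_j\log\{x(j+\tfrac12)\}=\tfrac12(\log m)^2+O(\log m). \tag{3.3}$$

The ratio $A_j(g)$ is essentially an average of $n|\hat\varphi|^2$ over frequencies near $\sqrt{2jg}$. To make this precise, define for $v>-1/2$ the probability density
$$p_{v,g}(k)=\frac{|k|^{2v}e^{-k^2/(2g)}}{\Gamma(v+\frac12)(2g)^{v+1/2}},$$
and set $S_j(g)=n\int p_{j,g}|\varphi|^2d\nu$ and $M(I)=n\int_I|\hat\varphi|^2d\nu$. The next two lemmas are proved in Appendix B.

**Lemma 3.** The following hold for every sample, with absolute constants.

(a) For $x\ge0$ and $y=\sqrt{2jg}$, we have $A_j(g)\ge cg^{-1/2}e^{-x^2/g}M([y,y+x])$. If $g\ge j^8$, then $A_j(g)\le Cn$.

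(b) Let $y_1>0$ and $W\ge1$ (integers on the circle), and suppose $M([y_1,y_1+W))\ge hW$. Then some $y\in[y_1,y_1+W]$ has the following property. With $\gamma_j=y^2/(2j)$, we have $A_j(\gamma_j)\ge ch\min(1,\gamma_j^{-1/2})$ for all $j\ge 1$.

Since $(1+1/j)^{j+3/2}<6$, the sequence in (b) is a lower sequence wherever
$$(j+\tfrac12)A_{j+1}(\gamma_{j+1})\ge6. \tag{3.4}$$

**Lemma 4.**

(a) Fix $T>0$. W.h.p., $A_j(g)\ge c\{1+S_j(g)\}$ for all $2\le j\le n$ and $L^8\le g\le n^T$. On the part of this range where $g\ge(jL)^8$, we have $A_j(g)=\{1+o_p(1)\}\{1+S_j(g)\}$ uniformly. Also, for deterministic integers $y_1\ge1$ and $W=\lceil L\rceil$, we have $M([y_1,y_1+W))\ge W/2$ w.h.p.

(b) If $f\in H^s$, then $S_j(g)\le Cng^{-\min(s,j)-1/2}$ for all $j$ and $g$.

(c) If $f$ has index $a<\infty$, then $S_j(g)\sim q_jbng^{-a/2}$ as $g\to\infty$, uniformly in $j>(a-1)/2$. Here
$$q_j=2^{-a/2}\,\Gamma(j+\tfrac{1-a}2)/\Gamma(j+\tfrac12)\asymp j^{-a/2}.$$

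(d) Let $f$ have index $a<\infty$, put $\eta=1/(4a+4)$, and fix $g'>0$. There is an integer $W$ such that, w.h.p., $M([y,y+W))\ge n^{3/4}$ for all $0\le y\le2n^\eta$, and $A_j(g)\ge n^{1/2}$ for all $j\le n^\eta$ and $g'\le g\le n^\eta$.

Our first theorem shows that the rule has no infinite-stage version.

**Theorem 1.** Fix any $n$ data points and any reference values satisfying (R). Then, as $\ell\to\infty$,
$$\log\hat\kappa_\ell=\tfrac12(\log\ell)^2+O(\log\ell).$$

*Proof.* Constants here may depend on the sample. In $n|\hat\varphi(k)|^2=n^{-1}\sum_{r,r'}e^{ik(\Theta_r-\Theta_{r'})}$, the terms with $\Theta_r\ne\Theta_{r'}$ have bounded integrals over intervals. Hence $M(I)\ge|I|/2$ whenever $|I|\ge W$, for some $W$. Lemma 3(a) with $x=\max(W,\sqrt g)$ gives $A_j(g)\ge c$ for all $j$ and all $g\ge g_0$.

Fix $J$ with $c(J+\frac12)\ge1$. By (3.1)–(3.3), the recursion stays above $g_0$ down to stage $J$, and $\log g_J\ge\frac12(\log m)^2-C\log m$. For large $m$, the last $J-1$ steps lower $\log g$ by at most a constant.

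Conversely, start from $\gamma_m=\max(g_m,m^8)\le Cm^8$. By Lemma 3(a), $\gamma_j=\gamma_{j+1}\{Cn(j+\frac12)\}^{d_j}$ is an upper sequence. Then (3.3) gives the upper bound. □

We next bound the pilot parameters when $n\to\infty$.

**Lemma 5.** Fix $j\ge1$ and $t,\varepsilon>0$. The following hold w.h.p., simultaneously for all $\ell\ge\max(1,j-1)$ in the stated ranges.

(i) $g_j\ge cn^{d_j}$ for all $\ell$.

(ii) If $f\in H^s$ with $s>0$, then $g_j\le Cn^{d_j}+n^{2/(2s+1)+t^2/2+\varepsilon}$ for $\ell\le e^{t\sqrt L}$.

(iii) $g_j\ge n^{t^2/2-\varepsilon}$ for $\ell\ge e^{t\sqrt L}$.

(iv) If $f$ has index $a<\infty$, then $g_j\ge n^{2/a+t^2/2-\varepsilon}$ for $e^{t\sqrt L}\le\ell\le e^{2t\sqrt L}$.

*Proof.* We use Lemma 4(a) with $T=3+3t^2$.

(i) Choose $y_1>0$ with $\int_{[y_1,y_1+1)}|\varphi|^2d\nu>0$. W.h.p., Lemma 3(b) applies with $W=1$ and $h=cn$. It gives $A_i(\gamma_i)\ge cn$ for all $i$, so (3.4) holds. By (3.1), $mg_m\ge g_0md_mL\ge cL$, so $g_m\ge\gamma_m$ for all $m$ once $n$ is large. For $j<m$ we obtain $g_j\ge\Phi_j(\gamma_{j+1})\ge cn^{d_j}$. For $j=m$ use (3.1).

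(ii) Put $\vartheta_i=\max(n^{d_i},n^{2/(2s+1)})$, which exceeds $(mL)^8$. By Lemma 4(a) and (b), there is $C_1\ge1$ with $A_{i+1}(g)\le C_1$ for $i<m$ and $\vartheta_i\le g\le n^T$. Define
$$\gamma_m=Cm\vartheta_m,\qquad\gamma_i=\max(\gamma_{i+1},\vartheta_i)\{C_1(i+\tfrac12)\}^{d_i}.$$
By (3.3), the product of $Cm$ and all the factors is at most $n^{t^2/2+o(1)}$. Hence $\gamma_i\le n^T$, and this is an upper sequence. For $i\ge s$ we have $\vartheta_i=n^{2/(2s+1)}$. Each $\vartheta_i$ with $j\le i<s$ is at most $\vartheta_j$ and is multiplied by a bounded factor. This proves (ii).

(iii) Suppose that $g_J\ge\gamma$, where $j<J\le e^{2t\sqrt L}$ and $L^9\le\gamma\le n^2$. The sequence $\gamma\prod_{r=i}^{J-1}\{c(r+\frac12)\}^{d_r}$ stays in $[L^8,n^T]$, since only boundedly many factors are below one. It is a lower sequence by Lemma 4(a). Thus
$$\log g_j\ge\log\gamma+\tfrac12(\log J)^2-C\log J. \tag{3.5}$$

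Now take $J=\lfloor e^{t\sqrt L}/L^{11}\rfloor$. Apply Lemma 3(b) with $y_1=\lceil J^{1/2}L^5\rceil$, $W=\lceil L\rceil$ and $h=1/2$. For $i\ge J$ it gives $A_i(\gamma_i)\ge cL^{-5}$, so (3.4) holds. Also $\gamma_m\le2/L\le g_m$. Therefore $g_J\ge\gamma_J\ge L^9$, and (3.5) proves (iii).

(iv) We may assume $\varepsilon<1/a$. Put $\gamma=n^{2/a-\varepsilon/2}$. By Lemma 4(a), (c) and (d), there is $\delta>0$ with $A_i(g)\ge n^\delta$ for $a<i\le m$ and $g_0\le g\le\gamma$. So $\gamma_m=g_0$, $\gamma_i=\min(\gamma,\gamma_{i+1}n^{\delta d_i})$ is a lower sequence for $i>a$. It reaches $\gamma$ by stage $J=\lfloor m/C\rfloor$ for a large constant $C$, since $\sum_{i=J}^{m-1}d_i\to\log C$. Apply (3.5). □

## 4 Theoretical properties of the selectors

Let $g_*=G_2(R_3)$ be the ideal pilot, and let $\hat\kappa_{\rm or}=\{2\sqrt\pi n\hat R_2(g_*)\}^{2/5}$. This is the infeasible selector analyzed in Theorem 5 of [Tsuruta and Sagae (2017)]. We first find the numbers of stages that reproduce it.

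**Theorem 2.** Let $f\in H^s$ and $t>0$, and put $u=2/(2s+1)+t^2/2$.

(i) If $u<2/5$, then $\max_{1\le\ell\le e^{t\sqrt L}}|\hat\kappa_\ell/\kappa_*-1|\xrightarrow{p}0$.

(ii) If $s\ge4$ and $u<13/49$, then
$$\max_{2\le\ell\le e^{t\sqrt L}}|\hat\kappa_\ell-\hat\kappa_{\rm or}|/\kappa_*=o_p(n^{-5/14}).$$
Hence any $\ell$ in this range, even a data-dependent one, satisfies
$$n^{5/14}(\hat\kappa_\ell/\kappa_*-1)\xrightarrow{d}N(0,\sigma^2),\qquad\sigma^2=\frac{21R_0}{20\sqrt\pi R_2^2}\Big(\frac{\sqrt{\pi/2}\,R_3}{3}\Big)^{9/7}. \tag{4.1}$$

The next theorem shows that both ranges are sharp.

**Theorem 3.** Let $\log\ell/\sqrt L\to t\in(0,\infty)$.

(i) For every $f$, we have $\hat\kappa_\ell\ge n^{t^2/2-o_p(1)}$.

(ii) If $f$ has index $a\in(1,\infty]$ and $u=2/a+t^2/2$, then $\hat\kappa_\ell=n^{\max(2/5,\,u)+o_p(1)}$.

(iii) If moreover $a>9$ and $u>13/49$, then
$$\hat\kappa_\ell/\kappa_*-1=n^{\chi(u)+o_p(1)},\qquad\chi(u)=\min\{\tfrac72u-\tfrac97,\ \tfrac52u-1,\ u-\tfrac25\}.$$

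For $a=\infty$, the relative error therefore has the following exponents.

| Range of $t^2$ | $(0,\frac{26}{49})$ | $(\frac{26}{49},\frac47]$ | $[\frac47,\frac45]$ | $[\frac45,\infty)$ |
|---|---|---|---|---|
| Exponent of $n$ | $-\frac5{14}$ | $\frac74t^2-\frac97$ | $\frac54t^2-1$ | $\frac12t^2-\frac25$ |

In particular, DPI is faster than LSCV for $t^2<18/25$ and slower for $t^2>18/25$.

If $a<5$, then $R_2=\infty$, and the formula behind the DPI rule is invalid. Nevertheless, the right number of stages makes the rule optimal.

**Theorem 4.** For each $a\in(1,5)$ there is an increasing homeomorphism $Q_a$ of $[0,\infty]$, depending only on $a$, with the following property. If $f$ has index $a$ and $\ell/L^{2/a}\to\lambda\in[0,\infty]$, then
$$\hat\kappa_\ell/\kappa_*\xrightarrow{p}Q_a(\lambda).$$
If $\lambda=0$, then also $\max_{\ell'\le\ell}\hat\kappa_{\ell'}/\kappa_*\xrightarrow{p}0$. In particular, a deterministic sequence $\ell$ is asymptotically optimal if and only if
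$$\ell\sim\lambda_a(\log n)^{2/a},\qquad\lambda_a=Q_a^{-1}(1).$$

Thus jumps require $\lambda_2\log n$ stages and kinks require $\lambda_4\sqrt{\log n}$ stages. The constants do not depend on the size or position of the singularities, or on the reference. They are the same on the circle and the line.

Finally, we apply the proposal of [Chacón and Tenreiro (2013)] with a growing range.

**Theorem 5.** Let $\hat\ell$ minimize $\mathrm{CV}(\hat\kappa_\ell)$ over $2\le\ell\le L^2$.

(i) If $f\in H^s$ for some $s>2$, or $f$ has index $a\in(1,5)$, then $\hat\kappa_{\hat\ell}$ is asymptotically optimal.

(ii) If $f\in H^4$, then $\hat\kappa_{\hat\ell}$ satisfies (4.1).

(iii) For $0<r<2$, no rule that chooses among $\ell\le L^r$ has property (i).

We now prove these theorems.

*Proof of Theorem 2.* (i) Here $s>2$. By Lemma 5, w.h.p. all the pilots $g_2$ lie in $[cn^{2/7},n^{2/5-\varepsilon}]$ for some $\varepsilon>0$. By Lemma C.1(a), $\hat R_2\xrightarrow{p}R_2$ at both endpoints. The claim follows because $\hat R_2$ is monotone.

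(ii) Choose $v$ with $\max(u,2/9)<v<13/49$. By Lemma 5, w.h.p. all the pilots $g_3$ lie in $[cn^{2/9},n^v]$. Monotonicity and (C.4) give $\hat R_3(g_3)-R_3=O_p(n^{7v/2-1})$ uniformly in $\ell$. Since $7v/2-1<-1/14$, there is $\delta_n=o(n^{-1/14})$ such that w.h.p. all the $g_2$ lie between $g_\pm=(1\pm\delta_n)g_*$. On that event,
$$\max_\ell|\hat R_2(g_2)-\hat R_2(g_*)|\le\hat R_2(g_+)-\hat R_2(g_-).$$
The right side is nonnegative. By (C.2), its expectation is $O(\delta_nn^{-2/7}+n^{-3/7})=o(n^{-5/14})$. Markov's inequality gives the first claim. Lemma C.1(c) and the delta method give (4.1). □

*Proof of Theorem 3.* Apply Lemma 5 with values of $t$ slightly above and below the given one, and let $s\uparrow(a-1)/2$. This gives (i). For $f$ of index $a$ and fixed $j$, it also gives
$$g_j=n^{\max(d_j,\,u)+o_p(1)}.$$
The case $j=1$ is (ii).

In (iii) we have $f\in H^4$ and $g_3=n^{u+o_p(1)}$. The selector is a nondecreasing function of $g_3$, and $\chi$ is continuous. It therefore suffices to treat $g_3=n^v$ for fixed $v>13/49$ with $v\ne2/7,2/5$. By (C.4),
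$$(g_2/g_*)^{7/2}=\hat R_3(n^v)/R_3=1+\{c+o_p(1)\}n^{7v/2-1}.$$
So w.h.p. $g_2/g_*-1\asymp n^{7v/2-1}$ if $v<2/7$, and $g_2\asymp n^v$ if $v>2/7$.

Enclose $g_2$ between deterministic values of these orders and apply (C.3). In the first case $\hat R_2(g_2)-R_2\asymp n^{7v/2-9/7}$, which dominates the error $O_p(n^{-5/14})$. In the second case $\hat R_2(g_2)-R_2\asymp n^{5v/2-1}$. Since $\hat\kappa_\ell/\kappa_*=\{\hat R_2(g_2)/R_2\}^{2/5}$, the relative error is positive and of order $n^{\chi(v)}$. □

*Proof of Theorem 4.* We proceed in four steps.

*Step 1: rescaling.* Put $\vartheta=(bn)^{2/a}$, $z_j=\log(g_j/\vartheta)$ and $\Lambda=L^{40}$. By Lemma 4(a) and (c), uniformly for $j\le L^3$ and $\Lambda\le g_{j+1}\le n^3$, the recursion (3.2) becomes
$$z_j=\Psi_j(z_{j+1})+d_j\,o_p(1), \tag{4.2}$$
where
$$\Psi_j(z)=\Big(1-\frac a{2j+3}\Big)z+d_jr_j(z),\qquad r_j(z)=\log\{(j+\tfrac12)(q_{j+1}+e^{az/2})\}.$$
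By Lemma 4(d), w.h.p. $\Phi_j(\Lambda)\ge\Lambda$ for these $j$. So an orbit that starts above $\Lambda$ stays there. We work on this event, and assume that the $o_p(1)$ term is at most one in absolute value.

We have $r_j(z)\ge-C\log(j+1)$ for all $z$, and $r_j(z)\le C\log(j+1)$ for $z\le0$. Define
$$P_j=\prod_{i=1}^{j-1}\Big(1-\frac a{2i+3}\Big)\sim c_aj^{-a/2},\qquad c_a=\frac{\Gamma(5/2)}{\Gamma((5-a)/2)},$$
$$\varepsilon_J=\sum_{j\ge J}P_jd_j\{C\log(j+1)+1\}=O\{J^{-a/2}\log(J+1)\}.$$
Note that $P_j\Psi_j(z)=P_{j+1}z+P_jd_jr_j(z)$. Downward induction now shows the following, both for orbits of the maps $\Psi_j$ and for random orbits that start above $\Lambda$ at a stage $m\le L^3$:
$$P_mz_m\le-\varepsilon_J\quad\Longrightarrow\quad z_j\le0\ \text{ and }\ |P_jz_j-P_mz_m|\le\varepsilon_j\quad(J\le j\le m). \tag{4.3}$$

*Step 2: the limit function.* For $\omega>0$, let $F_J(\omega)=\Psi_1\circ\cdots\circ\Psi_{J-1}(-\omega/P_J)$. Along this orbit, the chain rule gives
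$$-F_J'(\omega)=\prod_{j=1}^{J-1}\Big\{1+\frac a{2j+3-a}\cdot\frac{e^{az_{j+1}/2}}{q_{j+1}+e^{az_{j+1}/2}}\Big\}.$$
Let $\omega\ge\omega_0>0$. By (4.3), $z_j\le-\omega_0/(2P_j)$ whenever $\varepsilon_j\le\omega_0/2$. Since $\sum_jq_j^{-1}e^{-a\omega_0/(4P_j)}<\infty$, we obtain
$$1\le-F_J'(\omega)\le C(\omega_0)\quad\text{for all }J. \tag{4.4}$$
For large $J$ and $J'>J$, (4.3) also gives $F_{J'}(\omega)=F_J(\omega')$ with $|\omega'-\omega|\le\varepsilon_J$. Hence $F_J$ converges to a function $F$, uniformly on each $[\omega_0,\infty)$. By (4.4), $F$ is continuous and strictly decreasing, with $F(\infty)=-\infty$.

To see that $F(0+)=\infty$, take $\omega=P_J$. By the lower bound on $r_j$, the orbit defining $F_{J'}(\omega)$ satisfies $z_J\ge-1-\varepsilon_J/P_J\ge-C\log J$ for every $J'>J$. Moreover $\Psi_j(z)\ge z+d_j\log(j+\frac12)$. By (3.3), $F(P_J)\ge\frac12(\log J)^2-C\log J\to\infty$.

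Therefore
$$Q_a(\lambda)=2^{3/5}\{2\sqrt\pi(a-1)\beta_a\}^{-2/a}\exp F\Big(\frac{2c_a}{a\lambda^{a/2}}\Big)$$
extends to an increasing homeomorphism of $[0,\infty]$.

*Step 3: the case $0<\lambda<\infty$.* Put $\omega=2c_a/(a\lambda^{a/2})$. By (2.2), we must show that $z_1\xrightarrow{p}F(\omega)$.

First start the recursion at a stage $m'\sim\lambda L^{2/a}$, from a deterministic value between $\Lambda$ and $n^{o(1)}$. Then $z_{m'}\sim-2L/a$, so $P_{m'}z_{m'}\to-\omega$. For fixed large $J$, (4.3) gives $|P_Jz_J+\omega|\le2\varepsilon_J$ w.h.p. Each $\Psi_j$ is 1-Lipschitz, so (4.2) gives $z_1=F_J(-P_Jz_J)+o_p(1)$. Letting $J\to\infty$ yields $z_1\xrightarrow{p}F(\omega)$.

The actual orbit lies between two such orbits. For the upper one, start at stage $m$ from $\max(\Lambda,Cmn^{d_m})=n^{o(1)}$. For the lower one, use $g_m\ge g_0$ and Lemma 4(d). While the orbit is below $\Lambda$, each step multiplies it by at least $n^{1/(2m+3)}$. So it exceeds $\Lambda$ after $\lceil Cm(\log L)/L\rceil=o(m)$ steps. Note that this lower bound only requires $g_m$ to exceed a positive constant.

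*Step 4: the endpoints.* Let $\lambda=\infty$. Fix $\lambda'<\infty$ and put $J=\lceil\lambda'L^{2/a}\rceil$. By Lemma 4(d), Lemma 3(b) applies with $y_1=\lceil\sqrt{2J}\rceil$, a fixed $W$, and $h=n^{1/2}$. Condition (3.4) holds for $j\ge J$, and $\gamma_m\to0$. Hence $g_J\ge\gamma_J\ge1$ w.h.p. The lower bound in Step 3 gives $\hat\kappa_\ell/\kappa_*\ge Q_a(\lambda')-o_p(1)$. Let $\lambda'\to\infty$.

Let $\lambda=0$. For any $2\le m\le\ell+1$, raise the starting value to $\max(g_m,\Lambda)\le n^{2/7+o(1)}$. Since $2/a>2/5$, we have $P_mz_m\le-cL(\ell+1)^{-a/2}\to-\infty$. Then (4.3) with $J=1$ gives $z_1\to-\infty$, uniformly in $m$.

The last assertion follows by passing to subsequences along which $\ell/L^{2/a}$ converges. □

*Proof of Theorem 5.* For every $t>0$, eventually $L^2\le e^{t\sqrt L}$. So Theorem 2 with small $t$ gives (i) for $f\in H^s$. It also gives (ii), because $2/9<13/49$.

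Let $f$ have index $a\in(1,5)$. Since $2/a<2$, the value $\ell_0=\lceil\lambda_aL^{2/a}\rceil$ is eventually a candidate. By Theorem 4, $\hat\kappa_{\ell_0}$ is asymptotically optimal. By Lemma 5(i), w.h.p. all the candidates $\hat\kappa_\ell$ exceed $cn^{2/5}$. Lemma 2 and $\mathrm{CV}(\hat\kappa_{\hat\ell})\le\mathrm{CV}(\hat\kappa_{\ell_0})$ then give
$$\mathrm{MISE}(\hat\kappa_{\hat\ell})\le\{1+o_p(1)\}\,\mathrm{MISE}(\hat\kappa_{\ell_0}).$$
Lemma 1 completes (i).

For (iii), take $f$ of index $a\in(1,\min(5,2/r))$ and apply Theorem 4 with $\lambda=0$. □

## 5 Conclusion

The number of stages acts on two separate scales. Rough densities need a power of $\log n$ stages, whereas smooth densities tolerate $\exp(c\sqrt{\log n})$ stages. Because of this gap, one range of stages serves both kinds of density. On the classes of Theorem 5, the resulting selector has the asymptotic optimality of LSCV, and for $f\in H^4$ it has the limit law of the ideal DPI rule.

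Our results are asymptotic and concern the standard DPI rule. Other selectors attain the rate $n^{-1/2}$ for sufficiently smooth densities; see [Fan and Marron (1992)]. Theorems 4 and 5 leave out the borderline index $a=5$.

## References

Ameijeiras-Alonso, J. (2022). A reliable data-based smoothing parameter selection method for circular kernel estimation. arXiv:2211.10212.

Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. *Mathematics of Computation* 28, 239–251.

Botev, Z. I., Grotowski, J. F. and Kroese, D. P. (2010). Kernel density estimation via diffusion. *Annals of Statistics* 38, 2916–2957.

Chacón, J. E. and Tenreiro, C. (2013). Data-based choice of the number of pilot stages for plug-in bandwidth selection. *Communications in Statistics – Theory and Methods* 42, 2200–2214.

Fan, J. and Marron, J. S. (1992). Best possible constant for bandwidth selection. *Annals of Statistics* 20, 2057–2070.

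Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis* 14, 1–16.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Annals of Probability* 33, 1060–1077.

Loader, C. R. (1999). Bandwidth selection: classical or plug-in? *Annals of Statistics* 27, 415–438.

Park, B. U. and Marron, J. S. (1992). On the use of pilot estimators in bandwidth selection. *Journal of Nonparametric Statistics* 1, 231–240.

Sheather, S. J. and Jones, M. C. (1991). A reliable data-based bandwidth selection method for kernel density estimation. *Journal of the Royal Statistical Society B* 53, 683–690.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Annals of Statistics* 12, 1285–1297.

Tenreiro, C. (2003). On the asymptotic normality of multistage integrated density derivatives kernel estimators. *Statistics & Probability Letters* 64, 311–322.

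Tsuruta, Y. and Sagae, M. (2017). Theoretical properties of bandwidth selectors for kernel density estimation on the circle. Discussion Paper No. 34, Kanazawa University.

van Es, B. (1992). Asymptotics for least squares cross-validation bandwidths in nonsmooth cases. *Annals of Statistics* 20, 1647–1657.

van Es, A. J. and Hoogstrate, A. J. (1997). How much do plug-in bandwidth selectors adapt to non-smoothness? *Journal of Nonparametric Statistics* 8, 185–197.

Wand, M. P. and Jones, M. C. (1995). *Kernel Smoothing*. Chapman & Hall.

## Appendix A

**Lemma A.1.** The multiplier $\alpha_g(k)$ is nondecreasing in $g$. For all $g>0$,
$$-k^2/g^2\le\log\alpha_g(k)+k^2/(2g)\le k^4/g^3, \tag{A.1}$$
$$ce^{-k^2/(2g)}\le\alpha_g(k)\le\exp\{-c\min(k^2/g,|k|)\}. \tag{A.2}$$
For $g\ge1$, with $\dot\alpha_g=g\,\partial_g\alpha_g$,
$$|\alpha_g(k)-1+k^2/(2g)|\le Ck^4/g^2,\qquad|\dot\alpha_g|\le C,\qquad\int\dot\alpha_g^2\,d\nu\le Cg^{1/2}. \tag{A.3}$$

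*Proof.* Only the circle needs proof. Put $\varrho_i=I_i(g)/I_{i-1}(g)$ and $y_i=(i-\frac12)/g$. [Amos (1974)] gives
$$y_i+\sqrt{1+y_i^2}\le1/\varrho_i\le y_i+\sqrt{1+(y_i+1/g)^2}.$$
The left inequality shows that $\partial_g\varrho_i=1-\varrho_i^2-2y_i\varrho_i\ge0$, which gives monotonicity. The two inequalities also give
$$-\log\alpha_g(k)=\sum_{i=1}^{|k|}(\operatorname{arsinh}y_i+e_i),\qquad0\le e_i\le\min(i/g^2,\,1/g,\,\log3).$$
Now $\sum_{i\le|k|}y_i=k^2/(2g)$ and $y-y^3/6\le\operatorname{arsinh}y\le y$, which gives (A.1). The upper bound in (A.2) follows from $\operatorname{arsinh}y\ge c\min(y,1)$.

For the lower bound, note that $y_i-\operatorname{arsinh}y_i\ge c\min(y_i,y_i^3)\ge e_i$ when $i\ge C(1+\sqrt g)$. The remaining $e_i$ have a bounded sum: use $e_i\le\log3$ if $g\le1$, and $e_i\le i/g^2$ if $g>1$.

The first bound in (A.3) follows from (A.1) if $k^2\le g$, and is trivial otherwise. Finally, $\dot\alpha_g$ is the Fourier transform of $g\{\cos\theta-\alpha_g(1)\}K_g(\theta)$. This function has $L^1$ norm at most $2g\{1-\alpha_g(1)\}\le C$, and supremum norm at most $CK_g(0)\le Cg^{1/2}$. Parseval's identity completes the proof. □

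For the von Mises reference, $\rho_j=(2\pi)^{-1}\sum_kk^{2j}\alpha_{\hat\tau}(k)^2$. If $\hat\tau$ lies in a compact subset of $(0,\infty)$, then (A.2) gives the upper bound in (R). The single term $k=\lceil\sqrt j\rceil$ gives the lower bound.

*Proof of Lemma 1.* Let $\kappa\to\infty$. Lemma A.1 and dominated convergence give $nV(\kappa)\sim\kappa^{1/2}/(2\sqrt\pi)$. For $f\in H^2$ they also give $B(\kappa)\sim R_2/(4\kappa^2)$.

For index $a<5$, define $\mu_\kappa(I)=\kappa^{-1/2}\int_{\sqrt\kappa I}k^a|\varphi|^2d\nu$. By (2.1), $\mu_\kappa(I)\to b|I|$ for intervals $I$, and $\mu_\kappa((0,x])\le Cx$. We have
$$\kappa^{(a-1)/2}B(\kappa)=\frac1\pi\int_0^\infty\{1-\alpha_\kappa(\sqrt\kappa x)\}^2x^{-a}\mu_\kappa(dx).$$
The integrand converges locally uniformly and is at most $C\min(x^4,1)x^{-a}$. Summing over dyadic intervals shows that the neighborhoods of $0$ and $\infty$ contribute uniformly little. So the limit is $b\beta_a$.

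Put $r=4$ in the first case and $r=a-1$ in the second. If $\kappa_n\to\infty$ and $x=\kappa_n/\kappa_*$, then
$$\mathrm{MISE}(\kappa_n)/\mathrm{MISE}(\kappa_*)\sim(x^{-r/2}+rx^{1/2})/(1+r).$$
The right side has its unique minimum at $x=1$ and diverges at $0$ and $\infty$. For bounded $\kappa_n$, the term $B(\kappa_n)$ stays away from zero. □

## Appendix B

Stirling's formula gives $\sup_kp_{v,g}(k)\asymp g^{-1/2}$, uniformly in $v\ge0$. Since $p_{j,g}$ is unimodal on each half-line, $\int p_{j,g}d\nu=1+O(g^{-1/2})$.

By definition,
$$A_j(g)=n\int p_{j,g}\,e^{k^2/(2g)}\alpha_g\,|\hat\varphi|^2d\nu .$$
We compare this with $A_j^\circ(g)=n\int p_{j,g}|\hat\varphi|^2d\nu$. By (A.2), $A_j\ge cA_j^\circ$. Moreover,
$$|A_j(g)-A_j^\circ(g)|\le Cg^{-1/2}A_j^\circ(g)+Cne^{-cg^{1/4}}\qquad(g\ge j^8). \tag{B.1}$$
Indeed, for $|k|\le g^{5/8}$, the ratio of the two weights is $1+O(g^{-1/2})$ by (A.1). For $|k|>g^{5/8}$, we have $k^2/g\ge|k|^{2/5}$ and $j\le|k|^{1/5}$. So both weights are at most $C\exp(-c|k|^{2/5})$ by (A.2).

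*Proof of Lemma 3.* (a) The function $\log p_{j,g}$ is maximal at $y=\sqrt{2jg}$, and its second derivative is at least $-2/g$ on $[y,\infty)$. Hence $p_{j,g}(y+x)\ge cg^{-1/2}e^{-x^2/g}$, which gives the lower bound. The upper bound follows from (B.1) and $|\hat\varphi|\le1$.

(b) It suffices to find $y$ with $M([y,y+x])\ge hx/2$ for all $0\le x\le1$. We then use (a) with $x=\min(1,\sqrt{\gamma_j})$.

On the circle, choose $y$ with $n|\hat\varphi(y)|^2\ge h$. On the line, let $y$ minimize $N(z)=M([y_1,z])-h(z-y_1)/2$ over $[y_1,y_1+W]$. If $y+x\le y_1+W$, the claim is $N(y+x)\ge N(y)$. Otherwise $M([y,y+x])\ge N(y_1+W)-N(y)\ge hW/2$. □

**Lemma B.1.** Let $0\le p\le\delta$ and $|\int p\,d\nu-1|\le\delta$. Put $A=n\int p|\hat\varphi|^2d\nu$ and $S=n\int p|\varphi|^2d\nu$. For each $\varepsilon>0$ and all sufficiently small $\delta$ and $1/n$,
$$\mathrm P\{|A-1-S|>\varepsilon(1+S)\}\le4\exp\{-c_\varepsilon\min(\delta^{-1/2},n^{1/2})\}.$$

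*Proof.* We use Talagrand's inequality in the form of [Klein and Rio (2005), Theorems 1.1 and 1.2]. Let $Y=\sup_\psi\sum_i\psi(\Theta_i)$ over a countable class of centered functions with $|\psi|\le U$ and $n\operatorname{Var}\psi(\Theta_1)\le v$. Then
$$\mathrm P(|Y-\mathrm EY|>x)\le2\exp\{-x^2/(2v+4U\,\mathrm EY+3Ux)\}.$$

Regard $L^2(p\,d\nu)$ as a real Hilbert space and put $Z=\sqrt n(\hat\varphi-\varphi)$. For a unit vector $w$, the function $\psi_w(\theta)=\int p\bar we^{ik\theta}d\nu$ satisfies $\|\psi_w\|_\infty\le C$ and $\|\psi_w\|_2^2\le2\pi\delta$. Therefore
$$\operatorname{Var}\langle w,Z\rangle\le\|f\|_2\|\psi_w\|_\infty\|\psi_w\|_2\le C\delta^{1/2}.$$
Also $\mathrm E\|Z\|^2=\int p(1-|\varphi|^2)d\nu=1+O(\delta)$.

Apply the inequality to $\|Z\|=\sup_w\langle w,Z\rangle$ with $v=C\delta^{1/2}$ and $U=Cn^{-1/2}$. It first shows that $\operatorname{Var}\|Z\|\to0$, so $\mathrm E\|Z\|\to1$. It then bounds $\mathrm P(|\|Z\|^2-1|>\varepsilon/2)$ by half the asserted quantity. Bernstein's inequality does the same for $\mathrm P(|\langle w,Z\rangle|>\varepsilon/2)$ with $w=\varphi/\|\varphi\|$. Finally, $A=S+2\sqrt S\langle w,Z\rangle+\|Z\|^2$ and $2\sqrt S\le1+S$. □

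*Proof of Lemma 4.* (a) We have $g\,\partial_gp_{j,g}=(j+\frac12)(p_{j+1,g}-p_{j,g})$. So on the stated range, $A_j^\circ$ and $S_j$ are $Cn^2$-Lipschitz in $\log g$. Take a grid of mesh $n^{-3}$ in $\log g$. This gives $O(n^4L)$ pairs $(j,g)$. At each pair, Lemma B.1 with $\delta=CL^{-4}$ has failure probability at most $4e^{-c_\varepsilon L^2}$. Hence $A_j^\circ/(1+S_j)\xrightarrow{p}1$ uniformly.

The claims on $A_j$ now follow from $A_j\ge cA_j^\circ$ and (B.1). The last claim is Lemma B.1 with $p=W^{-1}1_{[y_1,y_1+W)}$.

(b) For $r<j+\frac12$,
$$p_{j,g}(k)=\frac{\Gamma(j-r+\frac12)}{\Gamma(j+\frac12)}(2g)^{-r}|k|^{2r}p_{j-r,g}(k). \tag{B.2}$$
Take $r=\min(s,j)$. The ratio of gamma functions is bounded, and $p_{j-r,g}\le Cg^{-1/2}$.

(c) By (B.2) with $r=a/2$, we must show that $\int p_{v,g}|k|^a|\varphi|^2d\nu\to b$ for $v=j-a/2$. These $v$ are bounded away from $-1/2$. Hence, uniformly, the range $|k|<1$ contributes $o(1)$, and $\psi=p_{v,g}1_{[1,\infty)}$ satisfies $\sup\psi\to0$ and $\int\psi\,dk\to1/2$. The level sets of $\psi$ are intervals. Integrating (2.1) over the levels gives
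$$\Big|\int\psi\,k^a|\varphi|^2d\nu-b\int\psi\,dk\Big|\le\varepsilon+C_\varepsilon\sup\psi .$$
The claim follows by symmetry.

(d) By (2.1), choose $W$ with $\int_{[y,y+W)}k^a|\varphi|^2d\nu\ge1$ for all $y\ge0$. For $y\le2n^\eta$ this gives $\int_{[y,y+W)}|\varphi|^2d\nu\ge(3n^\eta)^{-a}$. On the other hand,
$$\mathrm E\int_{[0,3n^\eta]}|\hat\varphi-\varphi|^2d\nu\le Cn^{\eta-1}=o(n^{-a\eta}).$$
By Markov's inequality and the triangle inequality, w.h.p. $M([y,y+W))\ge cn^{1-a\eta}\ge n^{3/4}$ for all these $y$. Lemma 3(a) with $x=W$ then gives $A_j(g)\ge cn^{3/4-\eta/2}\ge n^{1/2}$. □

## Appendix C

For a real even weight $w\in L^1(\nu)\cap L^2(\nu)$, put $U(w)=\int w|\hat\varphi|^2d\nu$. This equals $n^{-2}\sum_{i,i'}\psi(\Theta_i-\Theta_{i'})$ with $\psi(x)=\int we^{ikx}d\nu$. The Hoeffding decomposition gives
$$\operatorname{Var}U(w)\le4n^{-1}\mathrm E(\psi*f)^2(\Theta_1)+2n^{-2}\mathrm E\psi^2(\Theta_1-\Theta_2).$$
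The density of $\Theta_1-\Theta_2$ is continuous and has maximum $R_0$ at zero. Also $\mathrm E(\psi*f)^2(\Theta_1)\le\|f\|_2\|\psi*f\|_\infty\|\psi*f\|_2$. Hence, with norms taken with respect to $\nu$,
$$\operatorname{Var}U(w)\le Cn^{-1}\|w\varphi\|_1\|w\varphi\|_2+Cn^{-2}\|w\|_2^2. \tag{C.1}$$
If $f$ is bounded, the first term may be replaced by $Cn^{-1}\|w\varphi\|_2^2$.

*Proof of Lemma 2.* Direct calculation gives $\mathrm E\,\mathrm{CV}(\kappa)=\mathrm{MISE}(\kappa)-R_0+O(1/n)$ uniformly. The last term is negligible, since $V(\kappa)\ge c\kappa^{1/2}/n$ for large $\kappa$.

Let $Y(\kappa)$ be the derivative of $\mathrm{CV}-\mathrm E\,\mathrm{CV}$ with respect to $\log\kappa$. It is the centered version of $U(w)$ with $w=-\pi^{-1}(1-\alpha_\kappa)\dot\alpha_\kappa$. By (A.3),
$$\|w\varphi\|_2\le CB^{1/2},\qquad\|w\varphi\|_1\le C\kappa^{1/4}B^{1/2},\qquad\|w\|_2^2\le C\kappa^{1/2}.$$
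So (C.1) gives $\mathrm E|Y(\kappa)|\le C\kappa^{-1/8}\mathrm{MISE}(\kappa)$. Therefore
$$\xi=\int_{\kappa_n}^\infty\frac{|Y(x)|}{\mathrm{MISE}(x)}\frac{dx}x\xrightarrow{p}0 .$$
Since $B$ and $V$ are monotone, $\mathrm{MISE}(x)\le\mathrm{MISE}(\kappa)+\mathrm{MISE}(\kappa')$ for $x$ between $\kappa$ and $\kappa'$. The increment of $\mathrm{CV}-\mathrm E\,\mathrm{CV}$ between these points is thus at most $\xi\{\mathrm{MISE}(\kappa)+\mathrm{MISE}(\kappa')\}$ in absolute value. □

The last lemma collects expansions of the kind given by [Sheather and Jones (1991)] and [Tsuruta and Sagae (2017)].

**Lemma C.1.** Let $g\to\infty$ be deterministic.

(a) If $f\in H^2$ and $g=o(n^{2/5})$, then $\hat R_2(g)\xrightarrow{p}R_2$.

(b) Let $f\in H^4$, and put
$$\Delta(g)=D_2(g)-\frac{R_3}{2g}=\frac{R_3}{2g_*}\big\{(g/g_*)^{5/2}-g_*/g\big\}.$$
Then
$$\mathrm E\hat R_2(g)=R_2+\Delta(g)+O(g^{-2}+g^2/n), \tag{C.2}$$
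$$\hat R_2(g)=R_2+\Delta(g)+O_p(g^{-2}+n^{-1/2}+g^{9/4}/n), \tag{C.3}$$
$$\hat R_3(g)=R_3+D_3(g)\{1+o_p(1)\}+O_p(1/g). \tag{C.4}$$

(c) If $f\in H^4$, then $ng_*^{-9/4}\{\hat R_2(g_*)-R_2\}\xrightarrow{d}N\big(0,105R_0/(16\sqrt\pi)\big)$.

*Proof.* In all cases $f$ is bounded. For fixed $j$,
$$\mathrm E\hat R_j(g)=\frac{1-1/n}{2\pi}\int k^{2j}\alpha_g|\varphi|^2d\nu+D_j(g)\{1+O(g^{-1/2})\},$$
where the diagonal term is evaluated by (B.1) for a one-point sample. By (C.1) and (A.2), for $f\in H^s$ with $s\le2j$,
$$\operatorname{Var}\hat R_j(g)\le C(g^{2j-s}/n+g^{2j+1/2}/n^2).$$
Together with (A.3), these give (a) and (b). For (C.4), use $gn^{-1/2}\le Cg^{-1/4}\{D_3(g)+1/g\}$.

For (c), take $g=g_*$. The bias and the linear Hoeffding term are $o_p(n^{-5/14})$. What remains is $2n^{-2}\sum_{i<i'}H(\Theta_i,\Theta_{i'})$, where $H$ is the degenerate part of $K_g^{(4)}(x-y)$. Since $(K_g^{(4)})^2$ concentrates at zero,
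$$\mathrm EH^2\sim R_0\int(K_g^{(4)})^2\sim\frac{105R_0}{32\sqrt\pi}\,g^{9/2}.$$
Put $\tilde H(x,y)=\mathrm E\{H(\Theta_1,x)H(\Theta_1,y)\}$. By [Hall (1984), Theorem 1], the sum $\sum_{i<i'}H$ is asymptotically $N(0,n^2\mathrm EH^2/2)$, provided that
$$(\mathrm E\tilde H^2+n^{-1}\mathrm EH^4)/(\mathrm EH^2)^2\to0 .$$
The integral operator with kernel $H$ on $L^2(f)$ has norm at most $\|f\|_\infty\sup_kk^4\alpha_g(k)\le Cg^2$. Hence $\mathrm E\tilde H^2\le Cg^4\mathrm EH^2$. Also $|H|\le Cg^{5/2}$, so $\mathrm EH^4\le Cg^5\mathrm EH^2$. The ratio is therefore $O(g^{-1/2}+g^{1/2}/n)\to0$. □
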